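# Contact without Crossing: Projected Shape Gradients at Rough Forbidden Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forbidden region $B$ can be built into level-set shape optimisation by computing the $\mathrm H^1$ shape gradient with zero values on $B$. If this speed field is Lipschitz continuous, the front never reaches $B$. Lipschitz continuity can fail already for a triangle, and we ask what the front does for an arbitrary compact set $B\subset\mathbb R^n$. We consider one descent step with a fixed speed field, and assume that the shape derivative has a bounded density on a boundary with at most $(n-1)$-dimensional growth. The front can touch $B$ in finite time, even on a set of dimension $n-1$, but the contact set always has zero surface measure. Our main result is that contact never creates a shortcut. Travel times between points of positive speed are the same whether or not paths may meet $B$. They are also stable under uniform perturbations of the speed, with a modulus that does not depend on $B$. Shortcuts do occur for inner products arbitrarily close to the standard one. The proof rests on a two-point form of the Alt–Caffarelli–Friedman estimate with scale-critical errors.

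**2020 Mathematics Subject Classification.** 49Q10, 31B05, 35F21, 35R35.

**Keywords and phrases:** Shape Optimisation, Geometric Constraints, Shape Gradient, Hopf–Lax Formula, Subharmonic Function, Monotonicity Formula

## Introduction

Suppose that the shapes in an optimisation problem have to avoid a compact set $B$. Kraft [14] compares four ways of enforcing this in a gradient descent. The most robust one in his experiments, used before in [11], represents the shape derivative in the space of $\mathrm H^1$-functions that vanish on $B$. The shape is then moved with the resulting normal speed $F$, which amounts to growing it in the metric $|dx|/F$. The theory of this evolution in [13, 14] assumes that $F$ is Lipschitz continuous. Zeros of $F$ are then infinitely far away, and [14] accordingly describes the scheme as an interior-point method.

However, $F$ solves a Dirichlet problem outside $B$, so its regularity is dictated by $B$. Near a corner of the triangles used in [14], such solutions typically behave like $r^\alpha$ with $\alpha<1$ (see [9]), and $1/F$ is integrable up to the corner. For a general compact set, $F$ need not even be continuous. This raises the question that we answer here: *how much of $B$ can the front touch, and can it get through?* One contact point on a thin wall, or between two adjacent obstacles, could be enough to let the front appear on the other side.

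We study a single descent step in $\mathbb R^n$, $n\ge2$. The shape derivative is assumed to have a bounded density on a boundary with at most $(n-1)$-dimensional growth, for instance on the boundary of a Lipschitz domain. Nothing is assumed about the compact set $B$. Contact does occur, and the contact set can have dimension $n-1$, although its surface measure is always zero. Nevertheless, every path between points of positive speed can be replaced by an almost equally fast one on which the speed stays positive. This remains true if the first path is allowed the speed $F^++\epsilon$ and its replacement only $F^+-\epsilon$. The permitted size of $\epsilon$ depends on the accuracy, the travel time and the speed at the end points, but not on $B$. The result holds for a class of speeds that also contains all bounded, non-negative Lipschitz functions.

The closest earlier ideas come from potential theory. The results of Friedland and Hayman [8] and of Alt, Caffarelli and Friedman [2] imply that two disjointly supported non-negative subharmonic functions cannot both be much larger than linear at a common zero. Caffarelli, Jerison and Kenig [5] allow a bounded right-hand side. Azzam, Hofmann, Martell, Mourgoglou and Tolsa [4] use the formula of [2] to construct short paths in domains with Ahlfors regular boundary, and we owe the principle that this formula forces connectivity to such work. Sets that do not affect the unweighted path metric are studied in [10]. Our situation differs in three ways. The set $B$ has no regularity, a path may meet it in a Cantor set without there being two sides to compare, and the error terms have the same scaling as the main terms. We are not aware of an earlier proof of our main result even for subharmonic speeds.

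Section 1 collects definitions and known tools, and Section 2 identifies the property of the shape gradient that replaces Lipschitz continuity. The contact set is analysed in Section 3. In Section 4 we prove a two-point estimate, from which the main result, Theorem 5.2, is derived in Section 5. The examples of Section 6 show how little room there is in the assumptions.

## 1. Background

Throughout, $n\ge 2$, $B_r(x)$ is an open ball, $\mathcal H^{n-1}$ is the Hausdorff measure and $v^+=\max(v,0)$. All paths are rectifiable.

### 1.1. Shape Evolutions with Non-Lipschitz Speeds

We use the Hopf–Lax description of [13, 14]. As is done there, we discuss only the growing part of the evolution, which is driven by $u=F^+$. The shrinking part is the growth of the complement with speed $(-F)^+$.

**Definition 1.1.** For a Borel function $u\colon\mathbb R^n\to[0,\infty)$, the travel time along a path $\xi$ is the arc-length integral
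$$l_u(\xi)=\int_\xi \frac{ds}{u}\in[0,\infty].$$
Let $d_u(x,y)$ be the infimum of $l_u$ over all paths from $x$ to $y$. Let $d_u^+(x,y)$ be the infimum over those that lie entirely in $\{u>0\}$, with $\inf\emptyset=\infty$. For an open set $\Omega_0$ and $t>0$, we put
$$d_0(x)=\inf_{y\in\Omega_0}d_u(x,y),\qquad \Omega_t=\{d_0<t\},\qquad \Omega_t^+=\Omega_0\cup\Big\{x \;\Big|\; \inf_{y\in\Omega_0}d^+_u(x,y)<t\Big\}.$$

Thus $\Omega_t$ is the Hopf–Lax evolution, while $\Omega_t^+$ treats the zeros of $u$ as a solid obstacle. In contrast to [14], paths start in $\Omega_0$ and not in its closure. This prevents them from starting on $B$ when $\Gamma_0=\partial\Omega_0$ already touches it.

Write $M_z(r)=\sup\{u(x)\mid |x-z|\le r\}$. If a path joins two points at distances $r_1<r_2$ from $z$, then
$$l_{u+\epsilon}(\xi)\ge\int_{r_1}^{r_2}\frac{dr}{M_z(r)+\epsilon}\qquad\text{for all }\epsilon\ge0. \tag{1}$$
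We call $z$ a *barrier point* if $\int_0^1dr/M_z(r)=\infty$. By (1), a barrier point outside $\Omega_0$ is never reached.

### 1.2. Tools from Potential Theory

Every function in $\mathrm H^1_{\rm loc}(\mathbb R^n)$ has a quasi-continuous representative. This representative is locally absolutely continuous on almost every line parallel to a coordinate axis. It equals the limit of its ball averages outside a set of capacity zero, hence $\mathcal H^{n-1}$-almost everywhere. See Chapters 5 and 6 of [1] and Chapter 4 of [7].

Next, let $\mu\ge0$ be a measure with $\mu(B_r(x))\le Nr^{n-1}$ for all balls. Meyers and Ziemer [15] show that $\int|\zeta|\,d\mu\le C(n)N\int|\nabla\zeta|\,dx$ for all $\zeta\in \mathrm C_c^\infty(\mathbb R^n)$. By the Hahn–Banach theorem, there is then a vector field $Y$ with
$$|Y|\le C(n)N,\qquad \int\zeta\,d\mu=\int\langle Y,\nabla\zeta\rangle\,dx\quad\text{for all }\zeta\in \mathrm C_c^\infty(\mathbb R^n). \tag{2}$$

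Finally, we need the Friedland–Hayman inequality (see [8], [2] and Chapter 12 of [6]):

**Theorem 1.2.** *Let $v_1,v_2\in\mathrm H^1(S^{n-1})$ be non-negative and non-zero, with $v_1v_2=0$. Define $\alpha_i\ge0$ by $\int|\nabla v_i|^2=\alpha_i(\alpha_i+n-2)\int v_i^2$. Then $\alpha_1+\alpha_2\ge2$.*

## 2. The Projected Shape Gradient

The following is assumed whenever we speak of the shape gradient.

**Assumption 2.1.** The set $B\subset\mathbb R^n$ is compact. The shape $\Omega_0$ is non-empty, bounded, open and disjoint from $B$. Its boundary satisfies $\mathcal H^{n-1}(\Gamma_0\cap B_r(x))\le Nr^{n-1}$ for all balls. The shape derivative is $dJ(\Omega_0;H)=\int H\,d\nu$, where $\nu=f\,\mathcal H^{n-1}|_{\Gamma_0}$ and $f$ is a bounded Borel function.

Fix $\beta>0$. With hold-all domain $\mathbb R^n$, the speed in Algorithm 1 of [14] is the solution $F\in\mathrm H^1_0(\mathbb R^n\setminus B)$ of
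$$\int\big(FH+\beta\langle\nabla F,\nabla H\rangle\big)\,dx=-\int H\,d\nu\qquad\text{for all }H\in\mathrm H^1_0(\mathbb R^n\setminus B). \tag{3}$$
We will see that $F$ is continuous outside $B$, and we set $F=0$ at every point of $B$. In place of a bound on its gradient, $F^+$ satisfies a one-sided bound on its Laplacian with the same scaling.

**Definition 2.2.** Let $\Lambda,\overline F>0$. A function $u\colon\mathbb R^n\to[0,\overline F]$ is *$(\Lambda,\overline F)$-admissible* if it is a lower semicontinuous and quasi-continuous element of $\mathrm H^1_{\rm loc}(\mathbb R^n)$, and if for every $c\ge0$ there is a vector field $Y$ with $|Y|\le\Lambda$ and
$$\int\langle\nabla(u-c)^+-Y,\nabla\zeta\rangle\,dx\le0\qquad\text{for all }0\le\zeta\in \mathrm C_c^\infty(\mathbb R^n). \tag{4}$$

Condition (4) says that $\Delta(u-c)^+\ge\operatorname{div}Y$. Lipschitz functions satisfy it with $Y=\nabla(u-c)^+$, and subharmonic functions with $Y=0$. If $u$ is admissible and $\epsilon\ge0$, then $(u-\epsilon)^+$ is admissible with the same constants.

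**Lemma 2.3.** *The functions $F^+$ and $(-F)^+$ are admissible, with constants that depend only on $n$, $\beta$ and $N\|f\|_\infty$. Each of their zeros outside $B$ is a barrier point.*

*Proof.* Let $g$ be the decaying fundamental solution of $1-\beta\Delta$. Summing over dyadic annuli and using the growth bound shows that $P=g*|\nu|$ is at most $C(n)N\|f\|_\infty/\sqrt\beta$. In the same way, $|\nabla g(x)|\le C|x|^{1-n}$ shows that $g*\nu$ has modulus of continuity $Cr\log(1/r)$ for small $r$. In particular, $|\nu|$ has finite energy, so that $P\in\mathrm H^1(\mathbb R^n)$ and (3) is well-posed. Testing with $(\pm F-P)^+$ gives $|F|\le P$.

Outside $B$, the function $F+g*\nu$ solves the homogeneous equation and is smooth. Hence $F$ has locally the modulus $Cr\log(1/r)$ there, which proves the claim about barrier points. Since $F=0$ on $B$, the functions $(\pm F)^+$ are lower semicontinuous. They are also quasi-continuous, because the quasi-continuous representative of an element of $\mathrm H_0^1(\mathbb R^n\setminus B)$ vanishes quasi-everywhere on $B$.

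Now let $c\ge0$ and $0\le\zeta\in \mathrm C_c^\infty(\mathbb R^n)$. Put $\chi_k=\min(1,k(F-c)^+)$ and test (3) with $\zeta\chi_k$. The terms $F\zeta\chi_k$ and $\zeta\langle\nabla F,\nabla\chi_k\rangle$ are non-negative. Dropping them and letting $k\to\infty$ yields
$$\beta\int\langle\nabla(F-c)^+,\nabla\zeta\rangle\,dx\le\int\zeta\,d|\nu|.$$
By (2), this is (4) with $\Lambda=C(n)N\|f\|_\infty/\beta$. The same argument applies to $-F$. □

## 3. Contact with the Forbidden Region

We first show that an admissible speed grows at most linearly away from almost all of its zeros.

**Theorem 3.1.** *If $u$ is admissible, then $\mathcal H^{n-1}$-almost every zero of $u$ is a barrier point. In particular, the evolution with $u=F^+$ satisfies $\mathcal H^{n-1}(\Omega_t\cap B)=0$ for all $t>0$.*

*Proof.* By (4) with $c=0$, the distribution $\mu=\Delta u-\operatorname{div}Y$ is a non-negative Radon measure. Let $\bar u_z(r)$ be the mean of $u$ over $\partial B_r(z)$. Radial test functions give
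$$\Big|\bar u_z'(r)-\frac{\mu(B_r(z))}{\mathcal H^{n-1}(\partial B_r(z))}\Big|\le\Lambda\qquad\text{for almost all }r. \tag{5}$$
Thus $\bar u_x(r)+\Lambda r$ is non-decreasing for every centre $x$. By lower semicontinuity, it is at least $u(x)$. Integrating over $B_r(x)\subset B_{2r}(z)$, we find
$$M_z(r)\le Cr^{-n}\int_{B_{2r}(z)}u\,dx+\Lambda r. \tag{6}$$

For $\mathcal H^{n-1}$-almost every zero $z$, quasi-continuity gives $\bar u_z(0+)=0$. By the Vitali covering lemma, we also have $\limsup_{r\to0}r^{1-n}\mu(B_r(z))<\infty$ for $\mathcal H^{n-1}$-almost every $z$. At a point with both properties, (5) gives $\bar u_z(r)=O(r)$. Then $M_z(r)=O(r)$ by (6), so $z$ is a barrier point. □

To see that contact really occurs, consider a step in which the cost favours growth.

**Assumption 3.2.** We have $f<0$ and $\Gamma_0\cap B=\emptyset$, and $\mathbb R^n\setminus B$ is connected.

In this case $F$ is a supersolution of $1-\beta\Delta$ outside $B$. It is positive there by the strong maximum principle.

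**Proposition 3.3.** *Let Assumption 3.2 hold, and let $B$ be convex with non-empty interior. Then every $z\in\partial B$ with more than one supporting hyperplane is reached in finite time.*

*Proof.* Take $z=0$. The directions of rays that do not meet $B\setminus\{0\}$ include two different, non-opposite open hemispheres. A hemisphere has first Dirichlet eigenvalue $n-1$. Hence their union compactly contains a smooth domain $\Sigma$ with first eigenvalue $\lambda<n-1$. Let $\varphi>0$ be the eigenfunction, and choose $\alpha\in(0,1)$ with $\alpha(\alpha+n-2)>\lambda$.

On the cone over $\Sigma$, the function $v(r\omega)=r^\alpha\varphi(\omega)$ satisfies
$$\beta\Delta v=\beta\,\frac{\alpha(\alpha+n-2)-\lambda}{r^2}\,v\ge v$$
for $r\le r_0$, if $r_0$ is small. Choose $c>0$ with $cv\le F$ for $r=r_0$. Since $v$ vanishes on the rest of the boundary of the truncated cone, the maximum principle gives $F\ge cv$ inside it. Thus $1/F$ is integrable along a segment that ends at $z$. The other end of this segment can be joined to $\Omega_0$ within $\{F>0\}$. □

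In particular, this applies to the corners of a triangle. The next result shows that the dimension in Theorem 3.1 cannot be lowered.

**Proposition 3.4.** *There is a set $B\subset\mathbb R^n$, the closure of a bounded Lipschitz domain with connected complement, with the following property. Whenever Assumption 3.2 holds, $\Omega_t\cap B$ has Hausdorff dimension $n-1$ for all large $t$.*

*Proof.* Let $E\subset[0,1]$ be the symmetric Cantor set whose $k$-th generation consists of $2^k$ intervals of length $2^{-k}(k+1)^{-4}$. Its natural probability measure $\mu$ gives mass comparable to $r\log^4(1/r)$ to intervals of radius $r\le1/2$ centred on $E$. The set $E$ has length zero and dimension one. On the upper half-plane, define holomorphic functions by
$$g(\zeta)=1+i\int\frac{d\mu(p)}{\zeta-p},\qquad h'=g^{-1/2}.$$
Since $\operatorname{Re}g\ge1$, we have $|h'|\le1$ and $|\arg h'|\le\pi/4$. Moreover, $h'$ extends continuously and without zeros to $\mathbb R\setminus E$, and tends to $1$ at infinity. Difference quotients of $h$ are averages of $h'$, so they are non-zero and lie in the same sector. Hence $h$ maps the closed half-plane homeomorphically onto the epigraph of a $1$-Lipschitz function $\varphi$. We normalise $h(0)=0$.

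Let $p<p'$ be points of $E$, and let $k$ be the last generation in which they share an interval. Then $p'-p\le2^{-k}$, and $[p,p']$ contains a gap of length at least $c2^{-k}(k+1)^{-5}$. On the middle third of this gap, summation over dyadic distances gives $|g|\le C(k+1)^5$. Therefore
$$\operatorname{Re}\big(h(p')-h(p)\big)\ge c\,2^{-k}(k+1)^{-15/2}.$$
Thus $h^{-1}$ is Hölder continuous on $h(E)$ with every exponent below one, and $h(E)$ has dimension one.

The function $v=\operatorname{Im}h^{-1}$ is positive and harmonic above the graph and vanishes on it. For $p\in E$ and $0<s\le 1/2$, we have $\operatorname{Re}g(p+is)\ge c\log^4(1/s)$. The travel time of the path $s\mapsto h(p+is)$ for the speed $v$ is therefore
$$\int_0^{1/2}\frac{|h'(p+is)|}{s}\,ds\le C\int_0^{1/2}\frac{ds}{s\log^2(1/s)}<\infty. \tag{7}$$

Now let
$$B=\{(x_1,x_2)\mid |x_1|\le2,\ -3\le x_2\le\varphi(x_1)\}\times[-2,2]^{n-2}.$$
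For $x\notin B$ close to $B$ and small $|x_{n+1}|$, the function $F(x)\cos(x_{n+1}/\sqrt\beta)$ is positive and harmonic in $n+1$ variables. It vanishes continuously on $\partial B\times\mathbb R$. By the boundary Harnack principle [3], two positive harmonic functions that vanish on a portion of a Lipschitz boundary are locally comparable there. Hence $F(x)\ge c\,v(x_1,x_2)$ near $h(E)\times[-1,1]^{n-2}$. By (7) and compactness, $d_0$ is bounded on this set, which has dimension $n-1$. □

## 4. A Two-Point Estimate

To cross a wall in finite time, a path needs a speed that is much larger than linear on both sides. This is what Theorem 1.2 should exclude. As a general set $B$ has no sides, we create them by cutting off the speed outside two disjoint balls of the metric $d_u^+$. The resulting functions are not subsolutions, but they satisfy an energy inequality. In this section, $C$ depends only on $n$.

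**Definition 4.1.** Let $\eta>0$. A bounded, lower semicontinuous function $w\ge0$ in $\mathrm H^1_{\rm loc}(\mathbb R^n)$ is an *$\eta$-phase* if there are vector fields with $|X_1|,|X_2|\le\eta$ such that
$$\int\zeta\,\langle\nabla w-X_1,\nabla w+X_2\rangle\,dx+\int w\,\langle\nabla w-X_1,\nabla\zeta\rangle\,dx\le0 \tag{8}$$
for all Lipschitz functions $\zeta\ge0$ with compact support.

**Lemma 4.2.** *Let $u$ be $(\Lambda,\overline F)$-admissible. Let $\psi\colon\{u>0\}\to[0,1]$ be locally Lipschitz with $u|\nabla\psi|\le\kappa$ almost everywhere, and extend $\psi$ by zero. Then $w=u\psi$ is a $(\Lambda+\kappa)$-phase.*

*Proof.* The set $V=\{u>0\}$ is open, and $w$ is lower semicontinuous. Put $X=u\nabla\psi$ on $V$ and $X=0$ elsewhere. Consider almost any line parallel to an axis. On this line, $w$ is continuous because $0\le w\le u$. It vanishes outside $V$, and in $V$ it is locally absolutely continuous with $|w'|\le|u'|+\kappa$. Hence it is locally absolutely continuous on the whole line. The same reasoning applies to $u\psi^2$. Both functions thus belong to $\mathrm H^1_{\rm loc}$, and
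$$\nabla w=\psi\nabla u+X,\qquad\nabla(u\psi^2)=\psi(\nabla w+X).$$
By mollification, we may use $\zeta u\psi^2$ as a test function in (4) with $c=0$. This gives (8) with $X_1=X+\psi Y$ and $X_2=X$. □

Fix a centre $z$. We write $[\,\cdot\,]_r$ for the mean over $\partial B_r(z)$, $e$ for the radial unit vector and $\nabla_\tau$ for the tangential gradient. The next lemma provides a substitute for the weighted Dirichlet integral of [2].

**Lemma 4.3.** *Let $n\ge3$ and let $w$ be an $\eta$-phase. There is a positive function $a$ of locally bounded variation on $(0,\infty)$, whose derivative has non-negative singular part, with the following properties.*

*(a) For almost every $r$, and every $\alpha\in[0,2]$ with $r^2[|\nabla_\tau w|^2]_r\ge\alpha(\alpha+n-2)[w^2]_r$, we have*
$$r\,a'(r)\ge\alpha\,a(r)-C\eta r.$$

*(b) For all $r$, we have $a(r)\le C\big(\sup_{B_{2r}(z)}w+\eta r\big)$.*

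*(c) If $|x-z|\le r$, then $w(x)\le C\,a(2r)$.*

*Proof.* Define $Q,E\ge0$ and $\Phi$ by
$$Q^2=[w^2]_r,\qquad E^2=r^2[|\nabla w|^2]_r,\qquad\Phi=r\,[w\langle\nabla w-X_1,e\rangle]_r.$$
We use the locally absolutely continuous representative of $Q^2$. It satisfies
$$|r(Q^2)'-2\Phi|\le2\eta rQ. \tag{9}$$
The function $q(r)=[\langle\nabla w-X_1,\nabla w+X_2\rangle]_r$ obeys $r^2q\ge(E-\eta r)^2-2\eta^2r^2$. Radial test functions in (8) show that
$$r^{n-2}\Phi(r)-\int_0^rs^{n-1}q(s)\,ds$$
agrees almost everywhere with a non-negative, non-decreasing function. We take the right-continuous representative of $\Phi$. Its derivative has non-negative singular part, and
$$\Phi\ge-\eta^2r^2,\qquad r\Phi'+(n-2)\Phi\ge(E-\eta r)^2-2\eta^2r^2. \tag{10}$$

Now define $a>0$ by
$$a^2=\Phi+\frac{n-2}{2}Q^2+2\eta^2r^2\ \ge\ \frac12Q^2+\eta^2r^2.$$
Then $a$ has the stated regularity. By (9) and (10),
$$r(a^2)'\ge(E-\eta r)^2-C\eta ra. \tag{11}$$
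For $\alpha$ as in (a), the inequality $r^2(\partial_rw)^2+\alpha^2w^2\ge2\alpha rw\,\partial_rw$ gives
$$E^2\ge2\alpha r[w\,\partial_rw]_r+\alpha(n-2)Q^2\ge2\alpha a^2-C\eta ra.$$
If $E\le3a$, then $(E-\eta r)^2\ge E^2-6\eta ra$. If $E>3a$, then $(E-\eta r)^2\ge4a^2\ge 2\alpha a^2$. In both cases, (11) yields $r(a^2)'\ge2\alpha a^2-C\eta ra$. This proves (a).

Taking $\alpha=0$ in (a) shows that $a(r)\le a(s)+C\eta r$ for $s\in[r,2r]$. With $W=\sup_{B_{2r}(z)}w$, inequality (9) gives
$$\int_r^{2r}\Phi(s)\,\frac{ds}s\le\frac12W^2+\eta rW.$$
Hence $a(s)\le C(W+\eta r)$ for some $s\in[r,2r]$, and (b) follows.

Finally, (9) and the first part of (10) imply that $(Q^2+\eta^2r^2)^{1/2}+\eta r$ is non-decreasing. Thus $Q(s)\le Q(r)+2\eta r$ for $s\le r$, and this holds for every centre. We apply it first at $x$, together with lower semicontinuity, and then at $z$:
$$w(x)\le C\Big(r^{-n}\int_{B_r(x)}w^2\Big)^{1/2}+2\eta r\le C\sup_{s\le2r}Q(s)+2\eta r\le C\big(Q(2r)+\eta r\big).$$
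This proves (c). □

We can now show that two nearby points with a large speed are also close in the metric $d_u^+$.

**Proposition 4.4.** *There is $C_0=C_0(n)\ge 1$ with the following property. Let $u$ be $(\Lambda,\overline F)$-admissible, fix $z\in\mathbb R^n$ and write*
$$M=M_z,\qquad I(r)=\int_r^\infty\frac{M(s)}{s^2}\,ds.$$
*Then all distinct $x_1,x_2\in\overline{B_r(z)}\cap\{u>0\}$ satisfy*
$$\frac{M(r)\,\min\big(u(x_1),u(x_2)\big)}{r^2}\le C_0\Big(\Lambda+\frac1{d_u^+(x_1,x_2)}\Big)I(r). \tag{12}$$

*Proof.* Put $m(s)=M(s)/s$, and note that $m(r)\le I(r)$ because $M$ is non-decreasing. Choose a finite number $b$ with $0<b\le d_u^+(x_1,x_2)$, and set
$$\psi_i=\Big(1-\frac2b\,d_u^+(x_i,\cdot)\Big)^+\quad\text{on }\{u>0\}.$$
By lower semicontinuity of $u$, these functions are locally Lipschitz with $u|\nabla\psi_i|\le2/b$. Lemma 4.2 shows that $w_i=u\psi_i$ are $\eta$-phases with $\eta=\Lambda+2/b$. We have $w_i(x_i)=u(x_i)$, and $w_1w_2=0$ by the triangle inequality. If $n=2$, we regard the $w_i$ as functions on $\mathbb R^3$ that do not depend on the last variable. This preserves (8) and the suprema over balls, so we may assume $n\ge3$.

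Let $a_1,a_2$ be given by Lemma 4.3. For almost every radius $s$, Theorem 1.2 provides exponents $\alpha_1,\alpha_2\in[0,2]$ with sum $2$ that are allowed in part (a). (If one phase vanishes on the sphere, it gets the exponent $2$ and the other one gets $0$.) Hence
$$s\Big(\frac{a_1a_2}{s^2}\Big)'\ge-C\eta\,\frac{a_1+a_2}{s},$$
and the singular part of the derivative is non-negative. We integrate from $2r$ to $R\ge 2r$ and use parts (b) and (c):
$$\frac{u(x_1)u(x_2)}{r^2}\le C\big(m(2R)+\eta\big)^2+C\eta\int_{2r}^R\big(m(2s)+\eta\big)\frac{ds}s.$$
The set $\{R\ge2r\mid m(2R)\le\eta\}$ is not empty, since $u$ is bounded. Letting $R$ tend to its infimum within this set bounds the left-hand side by $C\eta^2+C\eta I(r)$. The left-hand side is also at most $m(r)^2\le I(r)^2$. We use the first bound if $\eta\le I(r)$ and the second one otherwise. With $b\to d_u^+(x_1,x_2)$, this gives
$$\frac{u(x_1)u(x_2)}{r^2}\le C\Big(\Lambda+\frac1{d_u^+(x_1,x_2)}\Big)I(r). \tag{13}$$

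Every $x\in\overline{B_r(z)}$ with $u(x)>0$ has $d_u^+$-distance at least $d_u^+(x_1,x_2)/2$ from one of the $x_i$. Applying (13) to that pair and taking the supremum over $x$ proves (12). □

## 5. The Absence of Shortcuts

We first compare travel times up to a dimensional factor. If a path gains too much time, we have to locate a point where it does so on all scales at once. This is done by minimising the primitive of a centred indicator function, a device familiar from the study of one-dimensional densities (compare [12]).

**Lemma 5.1.** *Let $K=360\,C_0$, and let $u$ be $(\Lambda,\overline F)$-admissible. For $\theta,T>0$, set*
$$\epsilon_*(\theta,T)=\frac\theta{48}\,4^{-A},\qquad A=576\,\big(\overline F/\theta\big)^2e^{K\Lambda T}. \tag{14}$$
*Let $0<\epsilon\le\epsilon_*(\theta,T)$, and let $\xi$ be a path from $x$ to $y$ with $u(x),u(y)\ge\theta$ and $l_{u+\epsilon}(\xi)\le T$. Then*
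$$d^+_{(u-\epsilon)^+}(x,y)\le K\,l_{u+\epsilon}(\xi).$$

*Proof.* Write $v=(u-\epsilon)^+$, $\tau=l_{u+\epsilon}(\xi)$ and $k=K/3$. Assume for a contradiction that $d_v^+(x,y)>3k\tau$. Then $x\ne y$ and $\tau>0$. Parametrise $\xi$ by arc length on $[0,\ell]$, put $R=\theta\tau$, and extend $\xi$ by constants to $[-R,\ell+R]$. On this interval, define
$$\rho(s)=\frac1{u(\xi(s))+\epsilon},\qquad h(s)=d_v^+(x,\xi(s))-k\int_0^s\rho,\qquad S=\{h>k\tau\}.$$
The Borel function $h$ may take the value $+\infty$. The integral of $\rho$ over each of the two added intervals is at most $\tau$. Therefore $S$ is disjoint from $[-R,0]$ and contains $[\ell,\ell+R]$.

It follows that $s\mapsto\int_0^s(\mathbf 1_S-\frac12)$ attains its minimum at some $s_0\in[0,\ell]$. Hence, for *every* $r\le R$,
$$\big|[s_0,s_0+r]\cap S\big|\ge\frac r2,\qquad\big|[s_0-r,s_0]\setminus S\big|\ge\frac r2. \tag{15}$$
Put
$$L(r)=\int_{s_0-r}^{s_0+r}\rho\le3\tau,\qquad\sigma(r)=L(r)-L(r/4)>0.$$
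Let $M$ and $I$ be the functions of Proposition 4.4 for the speed $v$ and the centre $z=\xi(s_0)$.

Consider a radius with $48\epsilon\tau\le r\le R$. By (15), the sets $[s_0+r/4,s_0+r]\cap S$ and $[s_0-r,s_0-r/4]\setminus S$ have measure at least $r/4$. They thus contain points $s_+$ and $s_-$, respectively, with $\rho(s_\pm)\le4\sigma(r)/r$. The points $x_\pm=\xi(s_\pm)$ lie in $\overline{B_r(z)}$ and satisfy
$$u(x_\pm)+\epsilon\ge\frac r{4\sigma(r)}\ge\frac r{12\tau}\ge4\epsilon.$$
Consequently,
$$v(x_\pm)\ge\frac r{8\sigma(r)},\qquad I(r)\ge\frac{M(r)}r\ge\frac1{8\sigma(r)}. \tag{16}$$
Since $h(s_-)\le k\tau<h(s_+)$, the triangle inequality gives
$$d_v^+(x_-,x_+)\ge k\int_{s_-}^{s_+}\rho\ge kL(r/4).$$
We insert both estimates into (12) and recall that $k=120\,C_0$. With $\lambda=\sigma(r)/L(r/4)$, the result is
$$\frac{3M(r)}{rI(r)}\le\frac{k\Lambda\sigma(r)+\lambda}5.$$

On the other hand, monotonicity of $M$ gives $I(r/4)\le I(r)+3M(r)/r\le4I(r)$. Thus
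$$\frac{I(r/4)}{I(r)}\le e^{k\Lambda\sigma(r)/5}\min\Big(4,1+\frac\lambda5\Big)\le e^{k\Lambda\sigma(r)/5}\sqrt{1+\lambda}.$$
The last step is clear for $\lambda\ge15$ and follows from concavity for $0\le\lambda\le15$. Since $1+\lambda=L(r)/L(r/4)$, we have shown that
$$I(r/4)^2L(r/4)\le e^{k\Lambda\sigma(r)}\,I(r)^2L(r). \tag{17}$$

Now take the radii $r_j=4^{-j}R$ for all integers $j\ge0$ with $4^j\le\theta/(48\epsilon)$. They all satisfy $r_j\ge48\epsilon\tau$, and by (14) there are more than $A$ of them. We have $\sum_j\sigma(r_j)\le3\tau$ and $I(R)\le\overline F/R$. Using (16) and $L\ge\sigma$, and then iterating (17), we get
$$\frac1{64\,\sigma(r_j)}\le I(r_j)^2L(r_j)\le e^{K\Lambda T}\,\frac{3\overline F^2}{\theta^2\tau}.$$
This means that $\sigma(r_j)\ge3\tau/A$ for each $j$. Summation gives $\sum_j\sigma(r_j)>3\tau$, a contradiction. □

The factor $K$ can be removed by applying the lemma only to the slow parts of a path. This gives our main result.

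**Theorem 5.2.** *For all $\Lambda,\overline F,\theta,T,\delta>0$ there is $\bar\epsilon>0$, depending only on these numbers and on $n$, with the following property. Let $u$ be $(\Lambda,\overline F)$-admissible and $0<\epsilon\le\bar\epsilon$. If $u(x),u(y)\ge\theta$ and $d_{u+\epsilon}(x,y)<T$, then*
$$d^+_{(u-\epsilon)^+}(x,y)\le(1+\delta)\,d_{u+\epsilon}(x,y). \tag{18}$$
*In particular, $d_u(x,y)=d_u^+(x,y)$ whenever $u(x),u(y)>0$. For $u=F^+$ under Assumption 2.1, the number $\bar\epsilon$ can be chosen independently of $B$.*

*Proof.* Choose an integer $p\ge2$ with $\frac{p+1}{p-1}+\frac{4K}p\le1+\delta$. Define
$$\epsilon_0=\frac\theta{2p},\qquad\epsilon_{j+1}=\min\Big(\frac{\epsilon_j}2,\ \epsilon_*(p\epsilon_j,T)\Big),\qquad\bar\epsilon=\epsilon_{p^2}.$$
We may assume $x\ne y$. Let $\xi\colon[0,\ell]\to\mathbb R^n$ be a path from $x$ to $y$, parametrised by arc length, with $\tau=l_{u+\epsilon}(\xi)<T$. For $0\le j\le p^2$, the numbers $l_{u+\epsilon_j}(\xi)$ increase with $j$ and lie in $[0,\tau]$. Hence there are consecutive levels $a=\epsilon_j$ and $b=\epsilon_{j+1}\ge\epsilon$ with
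$$l_{u+b}(\xi)-l_{u+a}(\xi)\le\frac\tau{p^2}.$$

By lower semicontinuity, $Z=\{s\mid u(\xi(s))\le pa\}$ is a compact subset of $(0,\ell)$. Where $u\le pa$, we have
$$\frac1{u+b}-\frac1{u+a}=\frac{a-b}{u+a}\cdot\frac1{u+b}\ge\frac1{2(p+1)}\cdot\frac1{u+b}.$$
Thus $Z$ contributes at most $3\tau/p$ to $l_{u+b}(\xi)$. We can therefore cover $Z$ by finitely many disjoint open subintervals of $(0,\ell)$ that together contribute at most $4\tau/p$. Their end points are not in $Z$.

Since $b\le\epsilon_*(pa,T)$, Lemma 5.1 applies to the restriction of $\xi$ to each of these intervals. The $d^+_{(u-b)^+}$-distances between their end points add up to at most $4K\tau/p$. On the rest of the path we have $u>pa$, and hence $u-b\ge\frac{p-1}{p+1}(u+b)$. Altogether,
$$d^+_{(u-\epsilon)^+}(x,y)\le d^+_{(u-b)^+}(x,y)\le\Big(\frac{p+1}{p-1}+\frac{4K}p\Big)\tau\le(1+\delta)\tau.$$
Taking the infimum over $\xi$ proves (18).

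The identity $d_u=d_u^+$ now follows from $d_{u+\epsilon}\le d_u\le d_u^+\le d^+_{(u-\epsilon)^+}$ by letting $\delta\to0$. The last claim follows from Lemma 2.3. □

Lemma 5.1 also tells us how long a wall withstands an error in the speed.

**Corollary 5.3.** *Let $u$ be $(\Lambda,\overline F)$-admissible, and let $x$ and $y$ lie in different components of $\{u>0\}$. Then*
$$d_{u+\epsilon}(x,y)\ge\frac1{K\Lambda}\log\log\frac1\epsilon-O(1)\qquad\text{as }\epsilon\to0^+.$$

*Proof.* Put $\theta=\min(u(x),u(y))$. Since $d^+_{(u-\epsilon)^+}(x,y)=\infty$, Lemma 5.1 forces $\epsilon>\epsilon_*(\theta,l_{u+\epsilon}(\xi))$ for every path $\xi$ from $x$ to $y$. Solving this inequality for $l_{u+\epsilon}(\xi)$ with (14) gives the claim. □

We now return to the evolving shapes. The next corollary shows that removing the contact set from $\Omega_t$ leaves exactly the open, feasible shape obtained by treating $B$ as solid. It also shows that uniform approximations of the speed recover this shape, even if they do not vanish on $B$.

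**Corollary 5.4.** *Let Assumption 2.1 hold, let $u=F^+$ and let $t>0$.*

*(a) The set $\Omega_t\setminus B$ is open and equal to $\Omega_t^+$.*

*(b) Assume in addition that $\Gamma_0\cap B=\emptyset$. Let Borel functions $F_k$ converge uniformly to $F$, and let $\Omega_t^k$ be the evolution of $\Omega_0$ with speed $F_k^+$. Then the volume of the symmetric difference of $\Omega_t^k$ and $\Omega_t$ tends to zero.*

*Proof.* The set $\Omega_t^+$ is open by lower semicontinuity of $u$, and it is contained in $\Omega_t\setminus B$. Conversely, let $x\in\Omega_t\setminus(B\cup\Omega_0)$. Then $x$ is not a barrier point, so $u(x)>0$ by Lemma 2.3. Take a path from some $y\in\Omega_0$ to $x$ with travel time below $t$. The speed is positive almost everywhere along it. After moving $y$ slightly along the path, we may thus assume $u(y)>0$. Theorem 5.2 gives $d_u^+(x,y)<t$, which proves (a).

For (b), let $d_0^k$ be the arrival time for the speed $u_k=F_k^+$. We claim that $d_0^k\to d_0$ almost everywhere. This is trivial in $\Omega_0$, and $\Gamma_0$ has volume zero. At a barrier point outside $\overline{\Omega_0}$, it follows from (1) and Fatou's lemma. By Theorem 3.1, it remains to consider $x\notin\overline{\Omega_0}$ with $u(x)>0$.

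If $d_0(x)$ is finite, then by (a) it is approximated by paths in $\{u>0\}$. On each such path $u$ has a positive minimum, and so $\limsup d_0^k(x)\le d_0(x)$. For the other inequality, suppose that $d_0^k(x)\to T<\infty$ along a subsequence. After passing to a further subsequence, there are $y_k\in\Gamma_0$ with $y_k\to y\in\Gamma_0$ and $\limsup d_{u_k}(x,y_k)\le T$. By (1) and Fatou's lemma, $y$ is not a barrier point. Since $y\notin B$, the speed $u$ is then bounded from below by a positive constant near $y$. Hence $d_{u_k}(y_k,y)\to0$ and $d_0(y)=0$. Theorem 5.2 now gives $d_0(x)\le d_u(x,y)\le T$. This proves the claim.

Finally, $\{d_0=t\}$ has volume zero. To see this, it is again enough to consider its points $x\notin\overline{\Omega_0}$ with $u(x)>0$. Near such a point, $d_0$ is Lipschitz continuous. Every small sphere $\partial B_r(x)$ contains a point with $d_0\le t-r/(2\overline F)$, as one sees by following an almost optimal path. Thus $x$ is not a density point of $\{d_0=t\}$. All sets $\Omega_t^k$ with large $k$ lie in a common ball, so (b) follows by dominated convergence. □

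## 6. Examples

Theorem 5.2 does not follow from the smallness of the contact set, nor from the fact that $F\in\mathrm H^1_0(\mathbb R^n\setminus B)$. It depends on the inner product that is used to represent the shape derivative.

**Example 6.1.** Let $n=2$, $B=[-1,1]\times\{0\}$, $\Omega_0=(-\frac12,\frac12)\times(0,1)$ and $f=-1$. In polar coordinates $(r,\vartheta)$, put
$$\mathsf A=e_r\otimes e_r+\kappa^2e_\vartheta\otimes e_\vartheta,\qquad0<\kappa<1.$$
Replace $\langle\nabla F,\nabla H\rangle$ in (3) by $\langle\mathsf A\nabla F,\nabla H\rangle$. As $\kappa\to1$, this changes the norm by a factor arbitrarily close to one. By (2) and the De Giorgi–Moser theory, the new solution $F$ is locally bounded, and it is continuous and positive outside $B$.

For $\kappa<\alpha<1$, the function $v=r^\alpha|\sin\vartheta|$ satisfies
$$\operatorname{div}(\mathsf A\nabla v)=(\alpha^2-\kappa^2)\,r^{-2}v$$
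in both open half-planes. The comparison argument of Proposition 3.3 gives $F\ge cv$ near the origin, on both sides of $B$. Travelling along the vertical axis, we find $d_0(0,-s)\le Cs^{1-\alpha}$ for small $s>0$. On the other hand, every path from $\Omega_0$ to $(0,-s)$ that avoids $B$ has to cross the annulus $\frac12<r<1$. Its travel time is therefore bounded from below independently of $s$. Thus $\Omega_t\setminus B\ne\Omega_t^+$ for all small $t$: the front passes through the wall at once.

The second example concerns the scaling in Definition 2.2 and the rate in Corollary 5.3.

**Example 6.2.** For $p\ge1$, let $u(x)=|x_2|\log^p(1/|x|)$ on the punctured unit disc in $\mathbb R^2$, and $u=0$ elsewhere. A direct computation in $\{u>0\}$ and the truncation argument of Lemma 2.3 show that $\Delta(u-c)^+\ge-\mu$ for all $c\ge0$, where
$$d\mu=2p\,|x|^{-1}\log^{p-1}(1/|x|)\,dx\quad\text{on the unit disc}.$$
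This measure gives mass at most $Cr\log^{p-1}(e/r)$ to discs of radius $r\le1$. The points $x_\pm=(0,\pm\frac12)$ lie in different components of $\{u>0\}$, and
$$d_{u+\epsilon}(x_-,x_+)\le2\int_0^{1/2}\frac{ds}{s\log^p(1/s)+\epsilon}.$$

For $p=1$, the speed is admissible by (2), and the right-hand side is $2\log\log(1/\epsilon)+O(1)$. Hence the double logarithm in Corollary 5.3 is optimal among admissible speeds. For $p>1$, the right-hand side is finite even for $\epsilon=0$. Thus Theorem 5.2, which covers the growth $\mu(B_r)\le Cr^{n-1}$, fails once this bound is relaxed by any positive power of the logarithm.

In summary, projection in $\mathrm H^1$ does not in general keep the front away from a non-smooth forbidden region. Under Assumption 2.1, it nevertheless respects every compact forbidden region, in the sense that contact has zero surface measure and saves no time. These statements concern one step with a fixed speed. To apply them to a whole descent, the growth bound of Assumption 2.1 is needed for each iterate, and we have not shown that the evolution preserves it.
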